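# Value-Distributional Bellman Operators of Optimal Order, with Cycles and Dependent Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

A posterior over Markov decision processes (MDPs) induces a distribution over the value of a policy. Luis et al. (2023a) state that this distribution is the fixed point of a Wasserstein contraction when the MDP is acyclic and its parameters are independent. We show that, even under those assumptions, a backup that sees only $k$ successor values jointly has worst-case error $\Theta(1/k)$. In particular, a backup of marginal laws cannot be exact. We then give a $\gamma$-contraction on an enlarged index set that recovers the value distribution for every posterior and every finite MDP. Our main result determines, up to universal constants, how many moments of the posterior such an operator must use to reach error $\varepsilon$ in the $p$-Wasserstein distance. With $H=1/(1-\gamma)$, the answer is $p/\varepsilon$ under both assumptions, $p\sqrt H/\varepsilon$ when cycles are allowed, and $pH/\varepsilon$ when dependence is allowed. We also find the sharp interpolation between the first two cases. None of these bounds depends on the number of states.

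## 1. Introduction

An agent that has learned its environment from finite data is uncertain about the expected return of its own policy. In model-based Bayesian reinforcement learning (RL), this uncertainty is described by the *value distribution*, the law of the expected return when the dynamics are drawn from the posterior. Optimistic and risk-averse objectives are functionals of this law.

Luis et al. (2023a) proposed to compute it by dynamic programming. Their main theorem and its corollary state that a Bellman operator on per-state distributions contracts at rate $\gamma$ and has the value distribution as its unique fixed point. They assume that transition probabilities are independent across state-action pairs, and that trajectories terminate without revisiting a state. Most environments contain cycles, and shared parameters make the posterior dependent. We ask what can be proved without these assumptions, and what it costs to remove each of them.

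We measure cost by the *order* of an operator. An operator has order $D$ if it uses only the joint predictive laws of at most $D$ transitions drawn from one sampled model. The per-state equation of Luis et al. has order one. A critic target built from $D$ next states of a freshly sampled model has order $D$.

**Our contribution.** Values are normalized to $[0,1]$, and $H=1/(1-\gamma)$. We first show that the earlier fixed-point claim needs a correction, since marginal laws do not determine the backup (Theorem 1). We then define an operator that moves $k$ replicas of the agent through a common model. It is a $\gamma$-contraction without either assumption, and its $t$-th iterate gives the value distribution to within $\gamma^t+Cp/k$, where $k=\infty$ is allowed (Theorem 3). Our main results, Theorems 4 and 5, give matching upper and lower bounds on the order needed for error $\varepsilon$.

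| Posterior | Cycles | Optimal order |
|---|---|---|
| independent rows | none | $\Theta(p/\varepsilon)$ |
| independent rows | at most $R$ discounted visits per state, $2\le R\le H$ | $\Theta\big(\sqrt R\,(p/\varepsilon+\log(H/R))\big)$ |
| independent rows | unrestricted | $\Theta(p\sqrt H/\varepsilon)$ |
| arbitrary | none, or unrestricted | $\Theta(pH/\varepsilon)$ |

The contraction argument is standard once the index set is chosen. The main work is in the two middle rows. A trajectory may return to a state about $H$ times, yet $O(\sqrt H)$ draws from each state determine the whole value distribution to any fixed accuracy.

### 1.1 Related work

**Bayesian RL.** Sampling models and solving each one is valid for any posterior, but uses entire models (Dearden et al., 1999; Valdettaro and Faisal, 2024). The uncertainty Bellman equations of O'Donoghue et al. (2018) and Luis et al. (2023b) treat the variance under independence and acyclicity. Benyamine et al. (2026) show that, for a model sampled once, the only non-constant monotone law-invariant risk measures with a scalar Bellman equation are the essential infimum and supremum. Theorem 1 is a quantitative obstruction for backups that keep whole distributions.

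**Distributional RL and state augmentation.** Our operator is the return-distributional operator of Bellemare et al. (2017) for an augmented chain. Augmentation by transition counts comes from Bayes-adaptive MDPs (Martin, 1967; Duff, 2002). Several walkers in one random environment form the $k$-point motion of Le Jan and Raimond (2004). Kaya et al. (2026) give contractions for joint return moments, indexed by tuples, when randomness is shared within a step.

**Learning from moments.** On an interval, $D$ moments determine a law to within $\Theta(1/D)$ in the 1-Wasserstein distance (Kong and Valiant, 2017; Tian et al., 2017). Rigollet and Weed (2019) extend the upper bound to all $p$. These results are the closest predecessors of the first row of the table. For cyclic MDPs with independent rows, replacing each sampled row by the empirical law of $D$ draws gives a method of order $D$. The policy-evaluation bound of Li et al. (2020) then asks for $D=\tilde O(H/\varepsilon^2)$. We reduce this to $O(\sqrt H/\varepsilon)$ for fixed $p$.

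**Polynomial methods.** We combine one-sided polynomial approximation, as in Bazzi (2009), with a continuous form of Lindeberg replacement (cf. Mossel et al., 2010). The square root comes from Chebyshev polynomials, as in the polynomial method for quantum algorithms (Beals et al., 2001). A similar saving appears in quantum RL (Wang et al., 2021). Our lower bounds use two classical devices: parity, and the factorization of real-rooted generating functions (Pitman, 1997).

## 2. Background & Notation

We write $\mathcal P(\mathcal Y)$ for the probability measures on $\mathcal Y$, and $f_\#\nu$ for the image of $\nu$ under $f$. For $p\in[1,\infty)$, $w_p$ is the $p$-Wasserstein distance. For two families of laws with the same index set, $\bar w_p$ is the supremum of $w_p$ over that set. The letters $c,C$ denote positive universal constants that may change from line to line.

### 2.1 Markov Decision Processes

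Let $\mathcal S$ be a finite set of states and $\bar{\mathcal S}=\mathcal S\cup\{s_T\}$. The state $s_T$ is absorbing, has zero reward, and need not be reachable. Fix $\gamma\in(0,1)$ and a stationary policy $\pi$. The policy induces known rewards $r:\mathcal S\to[0,1]$ and a transition matrix $P$ with rows $P_x\in\mathcal P(\bar{\mathcal S})$. The normalized value and its truncations are

$$
V_t(s)=(1-\gamma)\sum_{h<t}\gamma^h(P^hr)(s),\qquad V=V_\infty .
$$

Thus $0\le V-V_t\le\gamma^t$. If $(S_h)$ is the chain and $\zeta$ is an independent time with $\mathbb P(\zeta=h)=(1-\gamma)\gamma^h$, then

$$
V(s)=\mathbb E[r(S_\zeta)\mid S_0=s,P]. \tag{1}
$$

### 2.2 Bayesian RL

The posterior $\Phi$ is a law for $P$ on $\mathcal U=\prod_{x\in\mathcal S}\mathcal U_x$. Here $\mathcal U_x$ is a known closed set of admissible rows, which may always be taken to be the whole simplex. The value distribution $\mu^\pi(s)$ is the law of $V(s)$ when $P\sim\Phi$. We call $\Phi$ a *product posterior* if its rows are independent.

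We say that $\mathcal U$ has *recurrence at most* $R\in[1,H]$ if

$$
\sum_{h\ge0}\gamma^hP^h(x,x)\le R\qquad\text{for all }x\in\mathcal S,\ P\in\mathcal U .
$$

For $R=H$ this always holds. For $R=1$ it says that there are no cycles in $\mathcal S$. The assumptions of Luis et al. (2023a) give a product posterior whose support has recurrence one. We put

$$
\kappa=\kappa(R)=\log\frac{\sqrt R+1}{\sqrt R-1}\ \ge\ \frac2{\sqrt R},
$$

with $\kappa(1)=\infty$. For $R\ge2$ we have $\kappa=\Theta(1/\sqrt R)$.

For a table $\mathbf c$ of transition counts, let $P^{\mathbf c}=\prod_{x,y}P_{xy}^{\mathbf c_{xy}}$, $|\mathbf c|=\sum_{x,y}\mathbf c_{xy}$ and

$$
M(\mathbf c)=\mathbb E_{P\sim\Phi}[P^{\mathbf c}].
$$

This is the predictive probability of a list of transitions with those counts. Two posteriors *agree to order* $D$ if they have the same $M(\mathbf c)$ whenever $|\mathbf c|\le D$. For product posteriors this means that each row has the same moments up to degree $D$.

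## 3. The Replica Bellman Equation

We first explain why per-state laws are insufficient, and then construct the operator. Proofs omitted from the main text are in Appendix A.

Call a backup *$k$-local* if it computes a law for $V(s)$ from the following data: $\gamma$, $r(s)$, the law of $P_s$, and the joint law of the values of every set of at most $k$ possible successors of $s$.

**Theorem 1.** *For every $k\ge1$, every $\gamma\in(0,1)$ and every $k$-local backup, there are an acyclic MDP with a product posterior and a state at which the backup, given exact inputs, has $w_1$-error at least $\gamma^3/(4k+8)$.*

The per-state equation of Luis et al. (2023a) is 1-local. So is their vector backup when successor values are coupled independently, or through a common quantile level as in their algorithm. Hence $\mu^\pi$ is in general not a fixed point of these operators, even under their assumptions. Their one-step identity at a state is correct if it is given the true joint law of all successor values, but an element of $\mathcal P(\mathbb R)^{\mathcal S}$ does not contain that law.

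To retain joint information, we run several replicas of the agent in the same model. Let

$$
\mathcal X=\{(\mathbf s,\mathbf c):\ \mathbf s\in\bar{\mathcal S}^i\text{ for some }i\ge1,\ M(\mathbf c)>0\}.
$$

For $\mathbf s=(s_1,\dots,s_i)$, define $b_{\mathbf s}(v)=\frac{1-\gamma}{i}\sum_{l=1}^ir(s_l)+\gamma v$. The *replica Bellman operator* acts on tables $\eta\in\mathcal P([0,1])^{\mathcal X}$ by

$$
(\mathcal T_\Phi\eta)(\mathbf s,\mathbf c)=\sum_{\mathbf s'\in\bar{\mathcal S}^i}\frac{M(\mathbf c')}{M(\mathbf c)}\,(b_{\mathbf s})_\#\,\eta(\mathbf s',\mathbf c'). \tag{2}
$$

Here $\mathbf c'$ is $\mathbf c$ with the $i$ transitions $s_l\to s_l'$ added, and terms of weight zero are omitted. The weights sum to one because the rows of $P$ do. For independent Dirichlet rows they are Pólya urn probabilities.

Let $\Phi_{\mathbf c}(dP)=P^{\mathbf c}\,\Phi(dP)/M(\mathbf c)$. Draw $P\sim\Phi_{\mathbf c}$ and run conditionally independent trajectories from $s_1,\dots,s_i$. For $0\le t\le\infty$, let $\eta_t(\mathbf s,\mathbf c)$ be the law of the average of their normalized $t$-step returns. In particular, every entry of $\eta_0$ is $\delta_0$.

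Write $s^{(i)}$ for the $i$-tuple $(s,\dots,s)$, and define

$$
m_j(\eta,s)=\frac1{j!}\sum_{i=1}^j(-1)^{j-i}\binom ji\,i^j\int v^j\,\eta(s^{(i)},0)(dv).
$$

**Lemma 2 (Replica Bellman Equation).** *For every posterior, $\eta_{t+1}=\mathcal T_\Phi\eta_t$ and $\eta_\infty=\mathcal T_\Phi\eta_\infty$. Moreover, $m_j(\eta_t,s)=\mathbb E[V_t(s)^j]$ for all $j\ge1$ and $t\le\infty$.*

For finite $k$, let $\Pi_k\eta(s)$ be a law on $[0,1]$ whose first $k$ moments are closest to $(m_j(\eta,s))_{j\le k}$ in the maximum norm. Such a law exists by compactness, and it uses only entries with at most $k$ replicas. Let $\Pi_\infty\eta(s)=\lim_{i\to\infty}\eta(s^{(i)},0)$ whenever this weak limit exists.

**Theorem 3.** *For every finite MDP, every posterior and every $p\in[1,\infty)$, the operator $\mathcal T_\Phi$ is a $\gamma$-contraction in $\bar w_p$. Its unique fixed point is $\eta_\infty$, and $\Pi_\infty\eta_\infty=\mu^\pi$. For $1\le k\le\infty$ and $0\le t\le\infty$,*

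$$
\bar w_p(\Pi_k\eta_t,\ \mu^\pi)\le\gamma^t+\frac{Cp}{k}.
$$

With $k=\infty$ this is convergence to the exact value distribution at rate $\gamma^t$, without independence, acyclicity or termination.

The rate in $k$ matches Theorem 1 for fixed $p$ and $\gamma$. Indeed, for an acyclic product posterior, $P_s$ is independent of the successor values. The first $k$ moments of $V(s)$ are then functions of $k$-local data, so $\Pi_k\eta_\infty(s)$ is the output of a $k$-local backup.

For finite $k$ and $t$, computing $\Pi_k\eta_t$ involves only the finitely many entries with at most $k$ replicas and $|\mathbf c|\le kt$.

## 4. Operators of Finite Order

The operator (2) uses predictive probabilities of arbitrarily long lists of transitions. We now restrict it to order $D\ge1$.

Fix any rule that assigns to each attainable list $(M(\mathbf c))_{|\mathbf c|\le D}$ one posterior $\Phi'$ on $\mathcal U$ with that list. When we work with product posteriors, we require $\Phi'$ to be a product too. It is then obtained by solving a separate moment problem for each row, and Carathéodory's theorem provides a finitely supported solution. Set

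$$
\mathcal T_D=\mathcal T_{\Phi'},\qquad \mu^\pi_{t,k,D}=\Pi_k\mathcal T_D^{\,t}\eta_0,
$$

where $t=\infty$ denotes the fixed point. These objects depend on $\Phi$ only through its moments of degree at most $D$.

**Theorem 4.** *The operator $\mathcal T_D$ is a $\gamma$-contraction in $\bar w_p$ for every $p\in[1,\infty)$. The following bounds hold for all $1\le k\le\infty$ and $0\le t\le\infty$.*

*(a) If $\Phi$ is a product posterior, $\mathcal U$ has recurrence at most $R$, and $D\ge12\log(H/R)/\kappa(R)$, then*

$$
\bar w_p(\mu^\pi_{t,k,D},\mu^\pi)\le\gamma^t+Cp\Big(\frac1k+\frac{\sqrt R}{D}\Big).
$$

*(b) For an arbitrary posterior,*

$$
\bar w_p(\mu^\pi_{t,k,D},\mu^\pi)\le\gamma^t+Cp\Big(\frac1k+\frac HD\Big).
$$

The condition on $D$ in (a) is vacuous for $R=1$ and for $R=H$. In particular, the bound with $\sqrt H/D$ holds for every product posterior.

The idea behind (a) is that $V(s)$ is a ratio of affine functions of any one row. We approximate its powers by polynomials in that row, with an error proportional to the expected number of visits to the corresponding state. These numbers sum to at most $H$ in every model, which removes the dependence on $|\mathcal S|$.

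The next theorem shows that both rates, and the condition on $D$, are necessary up to constants.

**Theorem 5.** *Let $\gamma\ge1/2$, $R\in[1,H]$, $p\in[1,\infty)$ and $D\ge1$. In each case below there are an MDP, a state $s_0$, and two posteriors on a common set $\mathcal U$ that agree to order $D$, whose value distributions $\mu,\mu'$ at $s_0$ satisfy the stated bound.*

*(a) With product posteriors and recurrence at most $R$: $\;w_p(\mu,\mu')\ge c\min\{1,p\sqrt R/D\}$.*

*(b) With product posteriors and recurrence at most $R$, provided $R>1$ and $D\le\log(H/(4R))/(2\kappa)$: $\;w_1(\mu,\mu')\ge c$.*

*(c) With arbitrary posteriors and no cycles: $\;w_p(\mu,\mu')\ge c\min\{1,pH/D\}$.*

Let $D^*(\varepsilon)$ be the least $D\ge1$ for which some method of order $D$ has $\bar w_p$-error at most $\varepsilon$ on all finite MDPs with discount $\gamma$ and recurrence at most $R$. The method may know $r$ and $\mathcal U$, and it need not be a Bellman iteration.

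**Corollary 6.** *There is a universal $\varepsilon_0>0$ such that, for $\gamma\ge1/2$ and $0<\varepsilon\le\varepsilon_0$,*

$$
D^*(\varepsilon)=\Theta\Big(\frac{p\sqrt R}{\varepsilon}+\frac{\log(H/R)}{\kappa(R)}\Big)\quad\text{for product posteriors,}
$$

*and $D^*(\varepsilon)=\Theta(pH/\varepsilon)$ for arbitrary posteriors. The implied constants are universal, and $\mathcal T_D$ attains both rates.*

*Proof.* Theorem 4 with $t=k=\infty$ gives the upper bounds. A method of order $D$ returns the same answer on both members of a pair from Theorem 5, so on one of them its error is at least half their distance. For small $\varepsilon_0$, parts (a) and (c) give $D^*\ge cp\sqrt R/\varepsilon$ and $D^*\ge cpH/\varepsilon$, respectively. For $R>1$, part (b) gives

$$
\frac{\log(H/R)}\kappa\le2D^*+\frac{\log4}\kappa\le2D^*+\sqrt R\le CD^*.\qquad\blacksquare
$$

Weak cycles therefore already change the answer. Without cycles the optimal order does not depend on the horizon. With $R=2$ it is $\Theta(p/\varepsilon+\log H)$.

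## 5. Policy Optimization with Finite-Order Operators

One choice of $\Phi'$ can serve all policies. Let $\Phi$ and $\Phi'$ now be posteriors over the state-action kernel whose moments agree up to degree $D$. Put $\Lambda=\sqrt H$ if both are independent across states, and $\Lambda=H$ otherwise. Let the utility $f$ be $\lambda$-Lipschitz in $w_p$. Examples are CVaR at tail level $\alpha$, with $(p,\lambda)=(1,1/\alpha)$, and the mean plus the standard deviation, with $(p,\lambda)=(2,2)$.

**Corollary 7.** *If $\hat\pi$ maximizes $f(\mu^\pi_{t,k,D}(s))$ over a set of stationary policies, then every $\pi$ in that set satisfies*

$$
f(\mu^\pi(s))-f(\mu^{\hat\pi}(s))\le2\lambda\Big(\gamma^t+\frac{Cp}k+\frac{Cp\Lambda}D\Big).
$$

*Proof.* Each row induced by a policy is a linear function of the state-action kernel at that state. Agreement to order $D$ and independence across states therefore pass to the induced posteriors. Apply Theorem 4, with $R=H$, to both policies, and use the optimality of $\hat\pi$. $\blacksquare$

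## 6. Conclusions

Backups of marginal laws cannot recover the posterior value distribution, but a contraction on replicas recovers it for every posterior. Independence and acyclicity control the order that an accurate operator needs. Allowing cycles multiplies this order by $\sqrt H$, and allowing dependence multiplies it by $H$.

Our optimality statements concern the information an operator uses, not its running time. The replica table can be exponentially large in $k$ and $t$. We have also treated predictive probabilities as exact, and have not analysed the cost of estimating them.

## Appendix A. Theory Proofs

The proofs use Lemmas 8–10, which are stated and proved in Appendix A.1. Let $T_m$ be the Chebyshev polynomial of degree $m$. For an integer $L\ge1$, define the Fejér polynomial $F_L$ by

$$
F_L(\sin^2\vartheta)=\Big(\frac{\sin L\vartheta}{L\sin\vartheta}\Big)^2=\frac1L\sum_{|l|<L}\Big(1-\frac{|l|}L\Big)\cos2l\vartheta. \tag{3}
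$$

It has degree $L-1$, and it satisfies $F_L(0)=1$ and $0\le F_L(z)\le1/(L^2z)$ on $(0,1]$.

All our examples have one action and contain a state called *goal*. It begins a deterministic path of $\lceil H\rceil$ states with reward one, followed by $s_T$. Its value is $g=1-\gamma^{\lceil H\rceil}>1/2$. All other rewards are zero.

### Proof of Theorem 1

Let $N=2n+1$ be the least odd integer greater than $k$, so that $N\le k+2$. Let $B$ be a $\mathrm{Binomial}(N,1/2)$ variable conditioned to be even, and put $\theta=B/N$. Then $N-B$ has the binomial law conditioned to be odd. Since $\sum_i(-1)^i\binom Nii^j=0$ for $j<N$, the variables $\theta$ and $1-\theta$ have the same first $k$ moments. Their supports are at distance $1/N$.

We next express $\theta$ through independent bits. The generating function of $B/2$ is proportional to $\sum_{j=0}^n\binom N{2j}z^j$. At $z=-\tan^2\alpha$ this sum equals $\cos(N\alpha)/\cos^N\alpha$. It therefore has $n$ distinct negative roots, given by $\alpha=(2l-1)\pi/(2N)$ for $1\le l\le n$. Factoring it shows that $B/2$ is distributed as a sum of independent Bernoulli variables $\xi_1,\dots,\xi_n$. We realize $\theta$ as $\frac2N\sum_l\xi_l$ and set $\xi_0=0$.

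The state $s_0$ moves uniformly to one of $x_1,\dots,x_K$. The row of $x_i$ is the point mass at $y_{J_i}$. The indices $J_i$ are independent of each other and of $\xi$, with $\mathbb P(J_i=0)=1/N$ and $\mathbb P(J_i=l)=2/N$ for $1\le l\le n$. Under $\Phi$, the state $y_l$ moves to the goal if $\xi_l=1$, and to $s_T$ otherwise. Under $\Phi'$ these two destinations are exchanged. Both posteriors are acyclic products.

Given $\xi$, the variables $V(x_i)/(\gamma^2g)$ are i.i.d. Bernoulli. Their parameter is $\theta$ under $\Phi$ and $1-\theta$ under $\Phi'$. The joint law of any $k$ of them depends only on the first $k$ moments of the parameter. Hence the backup at $s_0$ receives identical inputs under the two posteriors.

On the other hand, $V(s_0)$ is $\gamma^3g$ times the average of these Bernoulli variables. As $K\to\infty$, it converges in $L^1$ to $\gamma^3g\theta$ under $\Phi$ and to $\gamma^3g(1-\theta)$ under $\Phi'$. Since $g>1/2$, for large $K$ the two laws are at $w_1$-distance at least $\gamma^3/(2N)$. The backup errs by at least half of this on one of them. $\blacksquare$

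### Proof of Lemma 2

Under $\Phi_{\mathbf c}$, the replicas move from $\mathbf s$ to $\mathbf s'$ with probability $M(\mathbf c')/M(\mathbf c)$. Given this move, $P$ has law $\Phi_{\mathbf c'}$ by Bayes' rule. Given also $P$, the remaining trajectories are independent and start from $\mathbf s'$. The average return is $b_{\mathbf s}$ applied to their average return. This proves both equations.

Let $Z_1,\dots,Z_j$ be the normalized $t$-step returns of $j$ replicas started at $s$, with $P\sim\Phi$. Inclusion–exclusion gives

$$
j!\,Z_1\cdots Z_j=\sum_{I\subseteq\{1,\dots,j\}}(-1)^{j-|I|}\Big(\sum_{l\in I}Z_l\Big)^j .
$$

The right side has expectation $j!\,m_j(\eta_t,s)$. Given $P$, the $Z_l$ are independent with mean $V_t(s)$, so the left side has expectation $j!\,\mathbb E[V_t(s)^j]$. $\blacksquare$

### Proof of Theorem 3

Given tables $\eta,\eta'$, couple each pair $\eta(\mathbf s',\mathbf c')$, $\eta'(\mathbf s',\mathbf c')$ optimally. Apply $b_{\mathbf s}$ to both coordinates and mix with the weights in (2). The result is a coupling of the two backups whose $p$-th power cost is at most $\gamma^p\bar w_p(\eta,\eta')^p$. So $\mathcal T_\Phi$ is a $\gamma$-contraction. By Lemma 2, $\eta_\infty$ is a fixed point, and it is unique because $\bar w_p\le1$.

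The law of large numbers, applied conditionally on $P$, shows that $\Pi_\infty\eta_t(s)$ is the law of $V_t(s)$. For finite $k$, Lemma 2 shows that $\Pi_k\eta_t(s)$ has the same first $k$ moments as $V_t(s)$. By Lemma 8 it is within $Cp/k$ of the law of $V_t(s)$. The bound $|V-V_t|\le\gamma^t$ finishes the proof. $\blacksquare$

### Proof of Theorem 4

Apply Theorem 3 to $\Phi'$. It remains to bound the distance between the laws of $V(s)$ under $\Phi$ and $\Phi'$, for a fixed $s$. In each part we choose an integer $n$ and show that

$$
\big|\mathbb E_\Phi[V(s)^j]-\mathbb E_{\Phi'}[V(s)^j]\big|\le16^{-n}\qquad(1\le j\le n). \tag{4}
$$

Lemma 8 then bounds the distance by $Cp/n$. If our choice gives $n=0$, the claimed bound holds because the distance is at most one.

**Part (a).** Put $m=\lceil3\sqrt R\rceil\le4\sqrt R$ and $n=\lfloor D/(6m)\rfloor$, and assume $n\ge1$. Then $D/12\le nm\le D/6$. In particular,

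$$
\frac1n\le\frac{48\sqrt R}D,\qquad e^{-nm\kappa}\le\frac RH . \tag{5}
$$

*Step 1: dependence on one row.* Fix $P\in\mathcal U$ and $x\in\mathcal S$. Let $\tau\ge0$ be the first time the chain is at $x$. For $y\in\bar{\mathcal S}$, define

$$
\beta(y)=\mathbb P_y(\tau\le\zeta),\qquad a(y)=\mathbb E_y\big[r(S_\zeta)\mathbf 1\{\zeta<\tau\}\big].
$$

Neither quantity depends on the row $P_x$. They are nonnegative and satisfy $a+\beta\le1$. By (1) and the memorylessness of $\zeta$, we have $V(y)=a(y)+\beta(y)V(x)$. Substituting this into the Bellman equation at $x$ gives $V(x)=u_x/z_x$, where

$$
u_x=(1-\gamma)r(x)+\gamma\sum_yP_{xy}a(y),\qquad z_x=1-\gamma\sum_yP_{xy}\beta(y).
$$

When the other rows are fixed, $u_x$ and $z_x$ are affine in $P_x$. Writing $a_x=a(s)$ and $\beta_x=\beta(s)$, we obtain

$$
V(s)=a_x+\beta_x\frac{u_x}{z_x},\qquad0\le\frac{u_x}{z_x}\le1. \tag{6}
$$

The number $1-z_x$ is the probability of returning from $x$ to $x$ by time $\zeta$. Hence $1/z_x=\sum_h\gamma^hP^h(x,x)$ and $\beta_x/z_x=\sum_h\gamma^hP^h(s,x)$. For every $P\in\mathcal U$ it follows that

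$$
z_x\in[1/R,1],\qquad\sum_{x\in\mathcal S}\frac{\beta_x}{z_x}\le H. \tag{7}
$$

*Step 2: an auxiliary polynomial.* There is a polynomial $\psi$ of degree at most $3m$ with

$$
\psi(0)=1,\qquad0\le\psi(z)\le\frac{e^{-m\kappa}}{256\,Rz}\quad\text{on }[1/R,1]. \tag{8}
$$

For $R=1$, take $\psi(z)=1-z$. For $R>1$, note that $\cosh\kappa=(R+1)/(R-1)$, and take

$$
\psi(z)=F_m(z)\,\frac{T_m\big(\frac{R+1-2Rz}{R-1}\big)^2}{\cosh^2(m\kappa)} .
$$

Then $\psi(0)=1$. On $[1/R,1]$ the argument of $T_m$ lies in $[-1,1]$, so $\psi(z)\le4e^{-2m\kappa}/(m^2z)$. Since $m^2\ge9R$ and $m\kappa\ge6$, this gives (8).

*Step 3: one-sided approximation.* For $1\le l\le n$, let

$$
B_l(z)=\sum_{i=l}^{2n}\binom{2n}i(1-\psi(z))^i\,\psi(z)^{2n-i}.
$$

Since $\psi(0)=1$, the polynomial $B_l$ is divisible by $z^l$. Thus $(u/z)^lB_l(z)$ is a polynomial in $(u,z)$ of total degree at most $6nm\le D$. On $[1/R,1]$ we have $0\le\psi\le1$, and the omitted terms of the binomial sum give

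$$
0\le1-B_l\le4^n\psi^{n+1}.
$$

Fix $j\le n$ and define

$$
A_x=a_x^j+\sum_{l=1}^j\binom jla_x^{j-l}\beta_x^l\Big(\frac{u_x}{z_x}\Big)^lB_l(z_x),\qquad G_x=n4^n\beta_x\,\psi(z_x)^{n+1}.
$$

When the other rows are fixed, both $A_x$ and $G_x$ are polynomials of degree at most $D$ in $P_x$. Expand the $j$-th power of (6) and use $(a_x+\beta_x)^j-a_x^j\le n\beta_x$. This gives

$$
0\le V(s)^j-A_x\le G_x\qquad\text{on }\mathcal U. \tag{9}
$$

By (8), (7) and (5), every $P\in\mathcal U$ satisfies

$$
\sum_xG_x\le n4^n\Big(\frac{e^{-m\kappa}}{256}\Big)^n\sum_x\frac{\beta_x}{Rz_x}\le n\,64^{-n}e^{-nm\kappa}\frac HR\le16^{-n}. \tag{10}
$$

*Step 4: interpolation.* Let $\Phi_x,\Phi_x'$ be the laws of row $x$. For $\alpha\in[0,1]$, put $\Phi_x^\alpha=(1-\alpha)\Phi_x+\alpha\Phi_x'$ and $\Phi^\alpha=\bigotimes_x\Phi_x^\alpha$. This measure is supported on $\mathcal U$ because $\mathcal U$ is a product set. The function $\varphi(\alpha)=\int V(s)^j\,d\Phi^\alpha$ is a polynomial, with derivative

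$$
\varphi'(\alpha)=\sum_x\int\Big[\int V(s)^j\,d(\Phi_x'-\Phi_x)\Big]\,d\bigotimes_{y\ne x}\Phi_y^\alpha .
$$

In the inner integral we may subtract $A_x$, because the two row laws agree to order $D$. For the same reason, $G_x$ has the same integral under $\Phi_x$, $\Phi_x'$ and $\Phi_x^\alpha$. By (9), the integrals of $V(s)^j-A_x$ under $\Phi_x$ and $\Phi_x'$ both lie in $[0,\int G_x\,d\Phi_x^\alpha]$. Therefore, by (10),

$$
|\varphi'(\alpha)|\le\int\sum_xG_x\,d\Phi^\alpha\le16^{-n}.
$$

Integrating over $\alpha$ proves (4). The first inequality in (5) then gives (a).

**Part (b).** Put $n=\lfloor D/(12H)\rfloor$ and assume $n\ge1$, so that $1/n\le24H/D$. By (1), $V(s)^j$ is the conditional expectation, given $P$, of the product of the final rewards of $j$ independent trajectories with independent lengths $\zeta_1,\dots,\zeta_j$.

The contribution of the event $\sum_l\zeta_l\le D$ is a polynomial in $P$ of degree at most $D$. It has the same mean under both posteriors. The remaining contribution lies between $0$ and $\mathbb P(\sum_l\zeta_l>D)$.

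For $\rho=1+1/(2H)$ we have $\mathbb E[\rho^\zeta]=(1-\gamma)/(1-\gamma\rho)\le2$ and $\log\rho\ge1/(3H)$. By Markov's inequality, the last probability is at most $2^ne^{-D/(3H)}\le(2e^{-4})^n\le16^{-n}$. This proves (4). $\blacksquare$

### Proof of Theorem 5

In each construction, $\mathcal U_x$ is the finite set of rows that occur at $x$ under either posterior.

**Part (a).** Only the row of $s_0$ is random. It is an affine function of a parameter $q$, which is distributed as $Q$ under one posterior and as $Q'$ under the other, with $Q,Q'$ from Lemma 10. The posteriors are therefore products and agree to order $D$.

If $R<2$, let $s_0$ move to the goal with probability $q$, and to $s_T$ otherwise. Then $V(s_0)=\gamma gq$. Lemma 10 with $L=1$ and $\lambda=1/4$ gives the claim.

If $R\ge2$, put $\rho=(1-1/R)/\gamma\le1$. Let $s_0$ move to the goal with probability $\rho q$, stay with probability $\rho(1-q)$, and move to $s_T$ otherwise. The recurrence is at most $1/(1-\gamma\rho)=R$, and

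$$
V(s_0)=f(q)=g\,\frac{(R-1)q}{1+(R-1)q}.
$$

Take $L=\lceil\sqrt R\rceil\le2\sqrt R$. For $q\le2/L^2$ we have $f'(q)\ge g(R-1)/9\ge L^2/144$. Lemma 10 again gives the claim.

**Part (b).** The hypothesis implies $H/R\ge4$. Let $N$ be the least odd integer with $N\ge H/R$, so that $N\le2H/R$. Take the nodes $z_i$ and weights $\ell_i$ of Lemma 9 with $d=D$.

The states are the pairs $(h,y)$ of integers with $0\le h<N$ and $|y|\le h$, and $s_0=(0,0)$. We identify $(N,y)$ with the goal if $y>0$, and with $s_T$ otherwise. Each state $(h,y)$ independently draws an index $i$ with probability proportional to $|\ell_i|$. Its row moves to $(h+1,y+\sigma)$ with probability $z_i$ and stays otherwise. Here $\sigma=\operatorname{sgn}\ell_i$ under $\Phi$, and $\sigma=-\operatorname{sgn}\ell_i$ under $\Phi'$. The only cycles are self-loops and $z_i\ge1/R$, so the recurrence is at most $R$.

A row is an affine function of the pair $(z_i\mathbf 1\{\sigma=1\},\,z_i\mathbf 1\{\sigma=-1\})$. Monomials containing both coordinates vanish. The $j$-th moments of one coordinate under the two posteriors differ by $\pm\sum_i\ell_iz_i^j/\sum_i|\ell_i|$, which is zero for $1\le j\le D$. So the posteriors agree to order $D$.

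Under $\Phi$, the mean of $\sigma$ is $\Delta=1/\sum_i|\ell_i|\ge e^{-D\kappa}$, and the hypothesis gives $N\Delta^2\ge4$. Apart from self-loops, a model determines a single path from $s_0$. The $N$ signs on this path are i.i.d., because each layer is independent of the earlier ones. By Hoeffding's inequality, the path reaches the goal with probability at least $1-e^{-2}$ under $\Phi$, and at most $e^{-2}$ under $\Phi'$.

If the path misses the goal, then $V(s_0)=0$. Otherwise each layer contributes a discount factor

$$
\frac{\gamma z_i}{1-\gamma+\gamma z_i}\ge\frac1{1+2R/H},
$$

so $V(s_0)\ge ge^{-4}$. Hence $w_1(\mu,\mu')\ge ge^{-4}(1-2e^{-2})$.

**Part (c).** Put $N=\lceil H\rceil$ and $n=\lfloor D/N\rfloor+1$. Lemma 10 with $L=1$ gives $Q,Q'$ with the same first $n$ moments, whose laws are at $w_p$-distance at least

$$
c\min\{1,p/n\}\ge\frac c2\min\{1,pH/D\}.
$$

The state $s_0$ moves uniformly to one of $K$ ladders. Ladder $i$ has states $(i,h,y)$ with $0\le h<N$ and $y\in\{0,1\}$, and is entered at $(i,0,0)$. Given bits $\xi_{ih}$, the state $(i,h,y)$ moves to $(i,h+1,y\oplus\xi_{ih})$. We identify $(i,N,1)$ with the goal and $(i,N,0)$ with $s_T$. There are no cycles.

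Under $\Phi$, first draw $Q$. Then, independently for each ladder, draw a $\mathrm{Bernoulli}(Q)$ parity and choose the ladder's bits uniformly among the strings with that parity. Define $\Phi'$ in the same way from $Q'$.

A monomial of degree at most $D$ in $P$ depends on at most $D$ bits, so it covers fewer than $n$ ladders completely. Given $Q$, a proper subset of a ladder's bits is uniform, while the law of a complete ladder is affine in $Q$. The conditional mean of the monomial is therefore a polynomial in $Q$ of degree less than $n$. So the posteriors agree to order $D$.

Finally, $V(s_0)$ is $\gamma^{N+1}g$ times the average parity, and $\gamma^{N+1}g\ge\gamma^{H+2}/2\ge1/32$. As $K\to\infty$, the average parity converges in $L^p$ to $Q$ under $\Phi$ and to $Q'$ under $\Phi'$. A sufficiently large $K$ gives the claim. $\blacksquare$

### A.1 Supporting Lemmas

The first lemma is a form of the moment comparison of Rigollet and Weed (2019). We include a proof using Jackson kernels.

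**Lemma 8.** *If two laws on $[0,1]$ have moments of degrees $1,\dots,n$ that differ by at most $16^{-n}$, then their $w_p$-distance is at most $Cp/n$.*

*Proof.* Let $a=\lceil p\rceil+1\le3p$ and $N=\lfloor n/a\rfloor+1$. Put

$$
K(\xi)=\Big|\frac{\sin(N\xi/2)}{N\sin(\xi/2)}\Big|,
$$

and let $\Xi$ have density proportional to $K^{2a}$ on $[-\pi,\pi]$. This density is an even trigonometric polynomial of degree $a(N-1)\le n$. On $[-\pi,\pi]$ we have $K(\xi)\le\min\{1,\pi/(N|\xi|)\}$, and $K(\xi)\ge2/\pi$ for $|\xi|\le\pi/N$. Hence

$$
\mathbb E|\Xi|^p\le\Big(\frac\pi N\Big)^p\Big(\frac\pi2\Big)^{2a}\int_0^\infty v^p\min\{1,v^{-2a}\}\,dv\le\Big(\frac{Cp}n\Big)^p,
$$

where we used that the integral is at most one.

Let $X=(1-\cos\vartheta)/2$ have one of the two laws, with $\vartheta\in[0,\pi]$. Let $Y=\pm\vartheta+\Xi$ modulo $2\pi$, where the sign is fair and all three variables are independent. Then $\tilde X=(1-\cos Y)/2$ satisfies $|\tilde X-X|\le|\Xi|/2$. The density of $Y$ is

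$$
\frac1{2\pi}\Big(1+2\sum_{l=1}^n\mathbb E[\cos l\Xi]\;\mathbb E[T_l(1-2X)]\,\cos ly\Big).
$$

The coefficients of $T_l(1-2x)$ alternate in sign, so their absolute values sum to $T_l(3)\le6^l$. The two laws of $Y$, and hence those of $\tilde X$, are therefore within $16^{-n}\sum_{l=1}^n6^l\le2^{-n}$ in total variation. The two laws of $\tilde X$ are then at $w_p$-distance at most $2^{-n/p}\le p/n$. The triangle inequality finishes the proof. $\blacksquare$

The second lemma is classical Chebyshev extrapolation.

**Lemma 9.** *For $R>1$ and an integer $d\ge1$, there are nodes $z_0,\dots,z_d\in[1/R,1]$ and nonzero weights $\ell_i$ such that $\sum_i|\ell_i|\le e^{d\kappa(R)}$ and $\sum_i\ell_if(z_i)=f(0)$ for every polynomial $f$ of degree at most $d$.*

*Proof.* Let $f^*(z)=T_d\big(\frac{R+1-2Rz}{R-1}\big)$, and choose $z_0<\dots<z_d$ in $[1/R,1]$ with $f^*(z_i)=(-1)^i$. The Lagrange weights $\ell_i=\prod_{j\ne i}z_j/(z_j-z_i)$ reproduce $f(0)$ and have signs $(-1)^i$. Applying them to $f^*$ gives $\sum_i|\ell_i|=f^*(0)=\cosh(d\kappa)$. $\blacksquare$

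**Lemma 10.** *For integers $L,D\ge1$ and $p\in[1,\infty)$, there are finitely supported variables $Q,Q'\in[0,1]$ with the same first $D$ moments and the following property. If $f:[0,1]\to\mathbb R$ is smooth and nondecreasing, with $f'(q)\ge\lambda L^2$ whenever $q\le2/L^2$, then the laws of $f(Q)$ and $f(Q')$ are at $w_p$-distance at least $c\lambda\min\{1,pL/D\}$.*

*Proof.* Let $d=\lfloor p\rfloor$, and apply Lemma 9 with $R=2$, for which $e^\kappa<6$. The measures

$$
\delta_0+\sum_{\ell_i<0}|\ell_i|\,\delta_{z_i}\qquad\text{and}\qquad\sum_{\ell_i>0}\ell_i\,\delta_{z_i}
$$

have equal moments of degrees $0,\dots,d$, and their common mass is at most $6^d$. Normalize them to probability laws $\nu$ and $\nu'$. Then $\nu(\{0\})\ge6^{-d}$, and $\nu'$ is supported on $[1/2,1]$.

Let $N=\max\{8L,\lceil D/d\rceil\}$. Draw $z\sim\nu$ and write $z=\sin^2\alpha$ with $\alpha\in[0,\pi/2]$. For $0\le j<N$, put $\vartheta_j=(\alpha+\pi j)/N$, and let

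$$
Q=\sin^2\vartheta_j\qquad\text{with probability }\ \frac LNF_L(\sin^2\vartheta_j).
$$

Define $Q'$ in the same way from $\nu'$.

The average of $\cos2l\vartheta_j$ over $j$ is zero unless $N$ divides $l$. In that case it equals $\cos(2l\alpha/N)$, a polynomial in $z$ of degree $|l|/N$. By (3), the probabilities above therefore sum to one. For $i\le D$, the same identity shows that $\mathbb E[Q^i\mid z]$ is a polynomial in $z$ of degree at most $\lfloor(D+L-1)/N\rfloor\le d$. Hence $Q$ and $Q'$ have the same first $D$ moments.

Let $I=[\frac1{2L},\frac1L]\cap\frac\pi N\mathbb Z$. This set has at least $\lfloor N/(2\pi L)\rfloor\ge N/(4\pi L)$ elements. For $\vartheta\in I$ we have $F_L(\sin^2\vartheta)\ge\sin^21>1/2$. Considering the case $z=0$ gives

$$
\mathbb P\big(\arcsin\sqrt Q\in I\big)\ge\frac{6^{-d}}{8\pi}.
$$

Under $\nu'$ we have $\alpha\in[\pi/4,\pi/2]$. The angle $\arcsin\sqrt{Q'}$ equals $\vartheta_j$ or $\pi-\vartheta_j$, so it is always at distance at least $\pi/(4N)$ from $\frac\pi N\mathbb Z$.

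The $\pi/(4N)$-neighbourhood of $I$ lies in $[0.4/L,1.1/L]$. On this interval, $\sin^2\vartheta\le2/L^2$ and $\sin2\vartheta\ge1/(4L)$. So the function $\vartheta\mapsto f(\sin^2\vartheta)$, which is nondecreasing on $[0,\pi/2]$, has derivative at least $\lambda L/4$ there. In every coupling, then, $|f(Q)-f(Q')|\ge\pi\lambda L/(16N)$ with probability at least $6^{-d}/(8\pi)$.

Since $d\le p$, the $w_p$-distance is at least $\lambda L/(768N)$. The bound $N\le9L+2D/p$ finishes the proof. $\blacksquare$
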